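# A Short Proof of the Mean Delay Formulas for Network Slicing

Claude

*Autonomous unpublished manuscript*

*Abstract*—Zheng, Caballero, de Veciana, Baek and Banchs determined the mean bit transmission delay of a typical user in a sliced wireless network with independent Poisson user populations. Their theorem covers Share Constrained Proportionally Fair (SCPF) sharing, general processor sharing and static slicing. We prove it by applying one elementary identity for the Poisson distribution twice. The proof needs no auxiliary lemma on ratios of Poisson variables and no conditional distribution. It treats SCPF alone, and the other two formulas follow by restricting the network to one base station. We also recover the high load approximation for SCPF and, for fixed shares, relative loads and peak rate distributions, determine exactly when its additive error stays bounded.

## I. Introduction

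Network slicing lets several operators or services use the same base stations, each holding a share of the infrastructure. Since users arrive, move and leave at random, the value of a share depends on how the sharing rule responds to fluctuating demand. Under static slicing (SS), a slice owns a fixed fraction of every base station. Under general processor sharing (GPS) [1], the fractions of locally idle slices pass to those that are present. Under Share Constrained Proportionally Fair (SCPF) sharing, a slice divides its share among all its users in the network, and these portions serve as scheduling weights.

The main theorem of Zheng, Caballero, de Veciana, Baek and Banchs [2, Theorem 1] gives the mean reciprocal rate, or *Bit Transmission Delay* (BTD), of a typical user under each rule. Their multiplexing gains, their share dimensioning conditions and the constraints of their traffic shaping game are all derived from it. This paper gives a simpler proof of that theorem.

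*Related work.* The proof in [2] has two probabilistic ingredients. The first is that a typical user sees the stationary population with itself added. The second is a lemma giving the conditional mean of $N_i/\sum_j N_j$ for independent Poisson variables with a nonzero sum. The lemma is proved for rational parameters by infinite divisibility and symmetry, and extended by continuity. The three rules are then evaluated separately. One can shorten this proof by deriving the lemma from the textbook fact that a Poisson summand is binomial given the sum [3]. That variant is the simplest previous argument we know, and it still needs both ingredients. Our comparison is with the arXiv text of [2]; we have not examined the proof in the journal version.

The tools used below are classical. The first ingredient is expressed by Chen's identity [4], the discrete case of Mecke's formula [5], [6], which is a standard device for computing Poisson moments (see, e.g., [7]). Our normalization step amounts to an evaluation of the Poisson inverse moment $\mathbb{E}[1/(N+1)]$, whose value is well known [8]. The separation of a user's own slice from the others follows [2]. Zheng and de Veciana [9, Section V-A] noted that share constrained slicing agrees with GPS on a single resource.

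*Contributions of this paper.* We work in the Poisson model of [2], with no further assumptions. First, we show that the second ingredient is unnecessary. The identity that describes the typical user can also be applied to its competitors. It shows that a slice's mean weight at a base station is proportional to its load there, and the share constraint fixes the constant. Second, we obtain the GPS and SS formulas by substitution in the SCPF formula, so one delay calculation replaces three. Finally, we compute the error in the high load approximation of [2]. With the other parameters fixed, the relative error vanishes whenever all loads grow, while a bounded additive error requires a condition on their growth rates.

## II. System Model

### A. Slices and User Populations

Let $\mathcal{B}$ be a finite set of base stations and $\mathcal{V}$ a finite set of slices. Write $\mathcal{U}_b^v$ for the set of slice $v$ users at base station $b$, and put $N_b^v=|\mathcal{U}_b^v|$ and $N^v=\sum_b N_b^v$. The network state $\boldsymbol{N}=(N_b^v)$ has independent coordinates

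$$N_b^v\sim\text{Poisson}(\rho_b^v),\qquad \rho_b^v\ge 0.$$

This is the stationary law of the mobility model in [2]. There, slice $v$ users arrive in independent Poisson streams with rates $\boldsymbol{\gamma}^v$, have independent sojourn times with means $\boldsymbol{\mu}^v$, and follow a transient routing matrix $\boldsymbol{Q}^v$. Such an infinite server network has independent Poisson occupancies with means $\operatorname{diag}(\boldsymbol{\mu}^v)(\boldsymbol{I}-(\boldsymbol{Q}^v)^T)^{-1}\boldsymbol{\gamma}^v$ [10]. As in [2], the analysis starts from this law.

Given the state, a user $i\in\mathcal{U}_b^v$ has a peak rate $c_i>0$ distributed as a random variable $C_b^v$, whose law depends only on $v$ and $b$.

### B. Sharing Rules

Slice $v$ holds a share $s^v>0$, where $\sum_v s^v=1$. Each rule specifies the rate of a user $i\in\mathcal{U}_b^v$. The letters $u$ and $v$ always denote slices.

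**Definition 1.** *Under SS,*

$$r_i^{SS}=\frac{s^v}{N_b^v}\,c_i .$$

**Definition 2.** *Under GPS,*

$$r_i^{GPS}=\frac{s^v/N_b^v}{\sum_{u} s^u\mathbf{1}_{\{N_b^u>0\}}}\,c_i .$$

**Definition 3.** *Under SCPF, every user of slice $u$ has weight $s^u/N^u$. Let $W_b^u=s^uN_b^u/N^u$ be the total weight of slice $u$ at $b$, with $W_b^u=0$ if $N^u=0$. Then*

$$r_i^{SCPF}=\frac{s^v/N^v}{\sum_{u} W_b^u}\,c_i .$$

## III. Performance Evaluation

### A. Mean BTD of a Typical User

We keep the notation of [2]:

- The overall load of slice $v$ is $\rho^v=\sum_b\rho_b^v$.
- Its relative load $\tilde{\boldsymbol{\rho}}^v$ is the probability vector with $\rho_b^v=\rho^v\tilde\rho_b^v$. If $\rho^v=0$, any probability vector may be used.
- The share weighted relative loads are $\tilde g_b=\sum_u s^u\tilde\rho_b^u$ and $\tilde g_b'=\sum_u s^u(1-e^{-\rho^u})\tilde\rho_b^u$.
- The mean idle share of the competitors of $v$ at $b$ is $\bar s_b^v=\sum_{u\ne v}s^ue^{-\rho_b^u}$.
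- The mean reciprocal peak rate is $\delta_b^v=\mathbb{E}[1/C_b^v]\in(0,\infty)$, and $\langle\boldsymbol{x},\boldsymbol{y}\rangle_{\boldsymbol{\Delta}^v}=\sum_b\delta_b^vx_by_b$.

The mean BTD of a typical user is a Palm expectation, i.e., the expected total BTD of the users concerned divided by their expected number. For slice $v$ at base station $b$, and for slice $v$ as a whole, this gives

$$\mathbb{E}^v\Big[\frac1{R_b^v}\Big]\triangleq\frac1{\rho_b^v}\,\mathbb{E}\Big[\sum_{i\in\mathcal{U}_b^v}\frac1{r_i}\Big],\tag{1}$$

$$\mathbb{E}^v\Big[\frac1{R^v}\Big]\triangleq\frac1{\rho^v}\,\mathbb{E}\Big[\sum_b\sum_{i\in\mathcal{U}_b^v}\frac1{r_i}\Big]=\sum_b\tilde\rho_b^v\,\mathbb{E}^v\Big[\frac1{R_b^v}\Big].\tag{2}$$

Base stations with $\rho_b^v=0$ are omitted from the last sum. The rule is SCPF unless a superscript $SS$ or $GPS$ is shown.

**Theorem 1** (Zheng et al. [2])**.** *In the model of Section II, let $\rho^v>0$. Under SCPF,*

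$$\mathbb{E}^v\Big[\frac1{R^v}\Big]=\sum_{b}\tilde\rho_b^v\delta_b^v\left(1-\tilde\rho_b^v+(\rho^v+1)\Big(\frac{\tilde g_b'}{s^v}+e^{-\rho^v}\tilde\rho_b^v\Big)\right).\tag{3}$$

*If the shares, relative loads and peak rate distributions are fixed, then as $m\triangleq\min_u\rho^u\to\infty$,*

$$\mathbb{E}^v\Big[\frac1{R^v}\Big]=\big(1+O(e^{-m})\big)\,\frac{\rho^v}{s^v}\langle\tilde{\boldsymbol{\rho}}^v,\tilde{\boldsymbol{g}}\rangle_{\boldsymbol{\Delta}^v}+O(1).\tag{4}$$

*Under SS and GPS, at all loads,*

$$\mathbb{E}^v\Big[\frac1{R^{v,SS}}\Big]=\sum_b\tilde\rho_b^v\delta_b^v\,\frac{\rho_b^v+1}{s^v},\tag{5}$$

$$\mathbb{E}^v\Big[\frac1{R^{v,GPS}}\Big]=\sum_b\tilde\rho_b^v\delta_b^v\,\frac{\rho_b^v+1}{s^v}\,(1-\bar s_b^v).\tag{6}$$

The proof is in Appendix A. It never uses the distribution of the total $N^u$ beyond its mean and the probability that it is zero.

### B. Accuracy at High Loads

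In [2], Eq. (4) is written with the sign $\approx$ in place of the factor $1+O(e^{-m})$, which accounts for replacing $\tilde{\boldsymbol{g}}'$ by $\tilde{\boldsymbol{g}}$. The next result says when that factor can be dropped. It is not needed for Theorem 1.

**Corollary 1.** *In the setting of Theorem 1,*

$$\mathbb{E}^v\Big[\frac1{R^v}\Big]-\frac{\rho^v}{s^v}\langle\tilde{\boldsymbol{\rho}}^v,\tilde{\boldsymbol{g}}\rangle_{\boldsymbol{\Delta}^v}
=\sum_b\tilde\rho_b^v\delta_b^v+\sum_{u\ne v}\frac{s^u}{s^v}\Big(1-(\rho^v+1)e^{-\rho^u}\Big)\langle\tilde{\boldsymbol{\rho}}^v,\tilde{\boldsymbol{\rho}}^u\rangle_{\boldsymbol{\Delta}^v}.\tag{7}$$

*When only the overall loads vary, this difference stays bounded if and only if $\rho^ve^{-\rho^u}$ stays bounded for every $u\neq v$ with $\langle\tilde{\boldsymbol{\rho}}^v,\tilde{\boldsymbol{\rho}}^u\rangle_{\boldsymbol{\Delta}^v}>0$.*

The proof is in Appendix B. The condition holds, for instance, when the loads grow in fixed proportions. It can fail even though all loads tend to infinity. Take one base station, unit peak rates, and two slices with equal shares and loads $\rho^v=t^2$ and $\rho^u=\ln t$. The difference in Eq. (7) is then $2-t-1/t$. So the sign $\approx$ in [2] cannot in general be read as an equality.

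## IV. Conclusions

For independent Poisson populations, one identity gives both the state seen by a typical user and the mean weight of its competitors. These two quantities determine the mean BTD under SCPF. The same calculation covers the two benchmarks, because GPS is SCPF run separately at each base station, and SS is a rescaling of its single slice case.

## V. Appendix

### A. Proof of Theorem 1

The Poisson probabilities satisfy $k\,\mathbb{P}(N_b^u=k)=\rho_b^u\,\mathbb{P}(N_b^u=k-1)$. Since the coordinates of $\boldsymbol{N}$ are independent, shifting the summation index gives, for every function $F\ge0$,

$$\mathbb{E}\big[N_b^u\,F(\boldsymbol{N})\big]=\rho_b^u\,\mathbb{E}\big[F(\boldsymbol{N}+\boldsymbol{e}_b^u)\big],\tag{8}$$

where $\boldsymbol{e}_b^u$ adds one slice $u$ user at $b$.

*The competitors.* Eq. (8) with $F=s^u/\max(N^u,1)$ gives

$$\mathbb{E}[W_b^u]=\tilde\rho_b^u\cdot\mathbb{E}\Big[\frac{\rho^us^u}{N^u+1}\Big].$$

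The last factor does not depend on $b$. Summing over $b$ shows that it is the mean of $\sum_bW_b^u=s^u\mathbf{1}_{\{N^u>0\}}$. As $\mathbb{P}(N^u=0)=\prod_be^{-\rho_b^u}=e^{-\rho^u}$, we get

$$\mathbb{E}[W_b^u]=s^u(1-e^{-\rho^u})\,\tilde\rho_b^u.\tag{9}$$

*The typical user.* Let $\rho_b^v>0$. By Definition 3, each $i\in\mathcal{U}_b^v$ has

$$\frac{c_i}{r_i}=N_b^v+\frac{N^v}{s^v}\sum_{u\ne v}W_b^u\triangleq H(\boldsymbol{N}).$$

Thus Eq. (1) equals $\delta_b^v\,\mathbb{E}[N_b^vH(\boldsymbol{N})]/\rho_b^v$, which is $\delta_b^v\,\mathbb{E}[H(\boldsymbol{N}+\boldsymbol{e}_b^v)]$ by Eq. (8). The added user raises $N_b^v$ and $N^v$ by one. The weights $W_b^u$, $u\neq v$, are unchanged and independent of $N^v$. So, by Eq. (9),

$$\mathbb{E}^v\Big[\frac1{R_b^v}\Big]=\delta_b^v\Big(\rho_b^v+1+\frac{\rho^v+1}{s^v}\sum_{u\ne v}s^u(1-e^{-\rho^u})\tilde\rho_b^u\Big).\tag{10}$$

All four claims now follow by substituting in Eq. (10) and averaging over $b$ as in Eq. (2).

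*SCPF.* The sum in Eq. (10) is $\tilde g_b'-s^v(1-e^{-\rho^v})\tilde\rho_b^v$, and $\rho_b^v=\rho^v\tilde\rho_b^v$. This gives Eq. (3). Since $\tilde\rho_b^v$, $\tilde g'_b$ and $(\rho^v+1)e^{-\rho^v}$ lie in $[0,1]$, the outer bracket in Eq. (3) is $\rho^v\tilde g_b'/s^v+O(1)$. Eq. (4) follows from $(1-e^{-m})\tilde g_b\le\tilde g_b'\le\tilde g_b$.

*GPS.* In the network consisting of base station $b$ alone, $N^u=N_b^u$ and Definition 3 becomes Definition 2. Hence Eq. (10) applies with $\rho^u=\rho_b^u$ and $\tilde\rho_b^u=1$ for all $u$:

$$\mathbb{E}^v\Big[\frac1{R_b^{v,GPS}}\Big]=\delta_b^v\,\frac{\rho_b^v+1}{s^v}\Big(s^v+\sum_{u\ne v}s^u(1-e^{-\rho_b^u})\Big).$$

The bracket is $1-\bar s_b^v$, which gives Eq. (6).

*SS.* In that one station network, set the loads of the other slices to zero. The rate becomes $c_i/N_b^v$, and the last display becomes $\delta_b^v(\rho_b^v+1)$. The SS rate is $s^v$ times this rate, so dividing by $s^v$ gives Eq. (5). $\square$

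### B. Proof of Corollary 1

Subtract

$$\delta_b^v\,\frac{\rho^v}{s^v}\,\tilde g_b=\delta_b^v\Big(\rho_b^v+\frac{\rho^v}{s^v}\sum_{u\ne v}s^u\tilde\rho_b^u\Big)$$

from Eq. (10), multiply by $\tilde\rho_b^v$ and sum over $b$. This is Eq. (7). When only the overall loads vary, its right side is a bounded quantity minus

$$\sum_{u\ne v}\frac{s^u}{s^v}\,\langle\tilde{\boldsymbol{\rho}}^v,\tilde{\boldsymbol{\rho}}^u\rangle_{\boldsymbol{\Delta}^v}\;\rho^ve^{-\rho^u}.$$

This finite sum of nonnegative terms is bounded exactly when each term is. $\square$
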